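\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}

\title[Normal Approximation for Simplex Prediction]{Normal Approximation for
Simplex Prediction in Evolving Graphs:\\ The Optimal Exponent under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

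\begin{document}

\begin{abstract}
Kaul and Imaizumi proposed a kernel estimator of the probability that a simplex
in an evolving graph gains a vertex, and showed that it is asymptotically normal.
We determine the worst-case exponent of this convergence. Suppose that the
observed counts are strongly mixing with $\alpha(r)=O(r^{-a})$ for some $a>0$.
After $T$ snapshots, the Kolmogorov distance to the normal law is
$O(T^{-\gamma}\log^4T)$, where
\[
\gamma=\frac{a(2a+1)}{4a^2+2a+1}.
\]
The bound also holds for a studentized statistic, and it needs no stationarity,
finite state space or smoothness. For every $a$ we construct an evolving
simplicial complex for which the distance is at least $cT^{-\gamma}$. Both
results come from a Berry--Esseen theorem, with optimal exponent, for
non-stationary strongly mixing martingale differences.
\end{abstract}

\maketitle

\section{Introduction}

Many interactions in a network involve a whole group, such as the authors of a
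paper or the recipients of a message. Simplices represent such groups
\citep{Benson}, and a natural forecasting task is to estimate the probability
that a group will gain a member. Kaul and Imaizumi \citep{KI} do this by kernel
smoothing over past groups with similar local features. Their main theorem
\citep[Theorem 2]{KI} says that the error of this estimator, multiplied by
$\sqrt T$, has a normal limit.

That theorem gives no rate, and its variance is an unknown limit, so it does not
tell us how accurate a confidence interval is. Its proof uses a Markov chain with
finitely many states and mixing coefficients with $\sum_r r\alpha(r)<\infty$. A
growing network, however, is not in equilibrium, and it can have long memory.

\textbf{Our Approach:}
Under the prediction model, the numerator of the estimation error is a martingale
up to the kernel bias. A non-stationary martingale can deviate from normality by
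pausing near a chosen point shortly before the last observation. Mixing restricts
this in two ways: long pauses are rare, and they are nearly independent of the
position of the martingale long before. We use both restrictions in a Lindeberg
argument, at two different time scales. We then construct a process for which
both are tight. The resulting exponent is
\begin{equation}\label{eq:gamma}
\gamma=\gamma(a):=\frac{a(2a+1)}{4a^2+2a+1}
=\frac12-\frac{1}{2(4a^2+2a+1)} .
\end{equation}
For example, $\gamma(1/2)=1/3$, $\gamma(1)=3/7$ and $\gamma(2)=10/21$.

We obtain the following.
\begin{itemize}
\item The estimator is within $O(T^{-\gamma}\log^4T)$ of normality in Kolmogorov
distance, for every $a>0$ and for negligible kernel bias
(Theorem~\ref{thm:main}). The mixing coefficients need not be summable.
\item The same bound holds with a variance estimate that has no tuning parameter.
\item The exponent is optimal for every $a>0$ (Theorem~\ref{thm:lower}). In
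particular, no polynomial mixing rate guarantees the classical order $T^{-1/2}$.
\end{itemize}
The upper and lower bounds differ by the factor $\log^4T$. We do not determine
the correct power of the logarithm.

\subsection{Related Studies}

\textbf{Prediction in dynamic networks:}
The analysis in \citep{KI} follows that of Sarkar, Chakrabarti and Jordan
\citep{SCJ} for links. It rests on a Stein bound of order $n^{-1/2}$ for bounded
Lipschitz test functions \citep[Theorem 3]{KI}, adapted from Sunklodas
\citep{Sun}. Smoothing turns such a bound into a Kolmogorov bound of order only
$n^{-1/4}$.

\textbf{Martingales:}
For bounded increments, Bolthausen \citep{Bol} proved the rate $n^{-1/2}\log n$
when the total conditional variance is deterministic. When it is random, the
bounds of \citep{Bol,Hae,Mou} contain a power of its relative fluctuation, as do
the self-normalized bounds of \citep{FS}. For fluctuations of the usual size
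$n^{-1/2}$, they give nothing better than $n^{-1/4}$. Dedecker and Rio
\citep{DR} obtain $n^{-1/2}$ in Wasserstein distance for bounded stationary
martingale differences with $\sum_r\alpha(r)<\infty$. Dedecker, Merlev\`ede and
Rio \citep{DMR} treat non-stationary martingales under projective conditions,
with Kolmogorov bounds that again stop at $n^{-1/4}$. Our exponent exceeds $1/4$
as soon as $a>(\sqrt5-1)/4$.

\textbf{Weakly dependent sums:}
Tikhomirov \citep{Tik} obtained $n^{-1/2}\log^2n$ for stationary sequences with
exponential strong mixing. The order $n^{-1/2}$ is known for stationary sequences
under uniform mixing \citep{Rio96} and under physical dependence
\citep{Jir16,Jir26}. Without stationarity, Williams and Hafouta \citep{WH} prove
$n^{-1/2+\varepsilon}$ under uniform mixing of sufficiently high polynomial
order. Uniform mixing is more restrictive than strong mixing. We know of no
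earlier result that identifies the optimal exponent for non-stationary strongly
mixing martingale differences.

\textbf{Methods:}
Our starting point is the Gaussian-smoothed Lindeberg scheme in which the unknown
distance bounds its own error terms, as in \citep{Bol,Rio96}; see \citep{Rio97}
for Lindeberg's method under strong mixing. Lower bounds from martingales that
change their behavior near the origin go back to \citep{Bol}; see also
\citep{Mou}. The new ingredients are the two-scale estimate of
Lemma~\ref{lem:local} and a way to hide such a change from the mixing
coefficients.

\section{Preliminary: Complexes and Mixing}

We use the framework of \citep{KI}.

\begin{definition}[Evolving complex]
A \emph{graph simplicial complex} (GSC) is a finite family of non-empty vertex
sets that is closed under taking non-empty subsets. A member with $d+1$ vertices
is a \emph{$d$-simplex}. An \emph{evolving GSC} is a random sequence
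$\mG_0\subset\mG_1\subset\dots\subset\mG_T$ of GSCs.
\end{definition}

Fix integers $d,k\ge1$. Let $\mG_t(d)$ be the set of $d$-simplices of $\mG_t$.
Let $B_{t,k}(\sigma)$ be the set of vertices at graph distance at most $k$ from
some vertex of $\sigma$ in $\mG_t$.

\begin{definition}[$\alpha$-mixing]
For a random sequence $(\xi_t)$ and $r\ge1$, let $\alpha(r)$ be the supremum of
$|\P(A_1\cap A_2)-\P(A_1)\P(A_2)|$ over all $j$, all events $A_1$ determined by
$(\xi_t)_{t\le j}$, and all events $A_2$ determined by $(\xi_t)_{t\ge j+r}$.
\end{definition}

\section{The Prediction Problem}

\subsection{Features}
A \emph{candidate} at time $t$ is a pair $(\sigma,\tilde v)$ with
$\sigma\in\mG_t(d)$, $\tilde v\in B_{t,k}(\sigma)$ and
$\sigma\cup\{\tilde v\}\notin\mG_t$. Let $\mP_t$ be the set of candidates. The
feature $F_t(\sigma,\tilde v)$ is an integer vector with two parts.
\begin{itemize}
\item The \emph{face vector} lists the number of simplices of each dimension in
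the subcomplex spanned by $B_{t,k}(\sigma)$.
\item The \emph{score} is the sum, over vertices $u\in\sigma$, of the dimensions
of all simplices of $\mG_t$ that contain both $u$ and $\tilde v$.
\end{itemize}
The response is $Y_{t+1}(\sigma,\tilde v)=\one\{\sigma\cup\{\tilde
v\}\in\mG_{t+1}\}$.

\subsection{Model and Estimator}

\begin{assumption}[Prediction model]\label{ass:model}
There is a function $g$ such that every candidate at time $t$ satisfies
$\P(Y_{t+1}(\sigma,\tilde v)=1\mid\mG_0,\dots,\mG_t)=g(F_t(\sigma,\tilde v))$.
\end{assumption}

This is the Bernoulli model of \citep{KI} together with the Markov property used
there. Responses at the same time may depend on one another.

Fix a feature $F$, a radius $\delta\ge0$, a bandwidth $\beta\ge0$ and a starting
time $p$. Write $g=g(F)$ and $n=T-p$. Up to a constant factor, the kernel is
\[
K(F,F')=\one\{F'=F\}+\beta\one\{\|F'-F\|_1\le\delta\}.
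\]
Let $\omega_t>0$ be a weight determined by $\mG_t$. Both $\omega_t=1$ and
$\omega_t=|\mG_t(d)|^{-1}$ occur in \citep{KI}. Put
\[
\tilde d_t=\omega_t\sum_{(\sigma,\tilde v)\in\mP_t}K(F,F_t(\sigma,\tilde v)),
\qquad
\tilde h_t=\omega_t\sum_{(\sigma,\tilde v)\in\mP_t}K(F,F_t(\sigma,\tilde v))\,
Y_{t+1}(\sigma,\tilde v).
\]
Let $\hat d_t$ and $\hat h_t$ be the same counts with $\beta=0$. As in the
asymptotic analysis of \citep{KI}, sums over time run over $p\le t<T$. The
estimator is
\[
\tilde g_T=\frac{\sum_t\tilde h_t}{\sum_t\tilde d_t}.
\]
A ratio with zero denominator is read as $0$.

\section{Theoretical Properties of the Estimator}

\subsection{Conditions}
Let $X_t=\hat h_t-g\hat d_t$. Under Assumption~\ref{ass:model}, the $X_t$ are
martingale differences.

\begin{assumption}\label{ass:reg}
There are constants $a,A>0$, $L\ge1$ and $\kappa\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] $\omega_t\,|\{(\sigma,\tilde v)\in\mP_t:\|F_t(\sigma,\tilde
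v)-F\|_1\le\delta\}|\le L$ for all $t$;
\item[(ii)] the sequence $(\hat h_t,\hat d_t)$ satisfies $\alpha(r)\le Ar^{-a}$
for all $r\ge1$;
\item[(iii)] $\sum_{t=T-\ell}^{T-1}\E X_t^2\ge\kappa\ell-1$ for $1\le\ell\le n$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with the conditions of \citep{KI}]
The counts at time $t$ are functions of $(\mG_t,\mG_{t+1})$, so (ii) is weaker
than mixing of the snapshots at the same rate. Condition (iii) replaces
positivity of the limiting variance $\sigma_c^2$. For a finite homogeneous chain
it follows from $\sigma_c>0$, because $\E X_t^2$ then approaches a periodic
sequence with mean $\sigma_c^2$. We do not condition on the communication class
that the chain enters: this is a tail event, so under mixing it has probability
$0$ or $1$.

We also allow the vertex set and the law of the process to depend on $T$. This
matters, because an increasing complex on a fixed finite vertex set eventually
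stops changing, and then $\sigma_c=0$.
\end{remark}

\subsection{Asymptotic Normality}
We first state the probabilistic result. Part (i) is a special case of
Theorem~\ref{thm:general} in Appendix~\ref{app:upper}. Part (ii) is proved in
Appendix~\ref{app:lower}. We write $\Phi$ for the standard normal distribution
function.

\begin{proposition}[Gaussian approximation for mixing martingale differences]
\label{prop:mart}
Let $a,A,\kappa>0$, and let $\gamma$ be given by \eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] Let $X_1,\dots,X_n$, $n\ge2$, be martingale differences with
$|X_t|\le1$, $\E X_t^2\ge\kappa$ and $\alpha(r)\le Ar^{-a}$. Put
$s^2=\sum_t\E X_t^2$. Then
\[
\sup_x\Big|\P\Big(\sum_tX_t\le xs\Big)-\Phi(x)\Big|
\le C(a,A,\kappa)\,n^{-\gamma}\log^4n .
\]
\item[(ii)] For every large $n$ there are martingale differences
$X_1,\dots,X_n\in\{-1,0,1\}$ with $\E X_t^2\ge1/2$ and $\alpha(r)\le Ar^{-a}$
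such that
\[
\P\Big(\sum_tX_t\le0\Big)\ge\frac12+c\,n^{-\gamma},\qquad c=c(a,A)>0.
\]
\end{enumerate}
\end{proposition}

For the estimator, put
\[
s_T^2=\sum_t\E X_t^2,\qquad \mu_T=\sum_t\E\hat d_t,\qquad
\hat s_T^{\,2}=\sum_t(\tilde h_t-\tilde g_T\tilde d_t)^2 .
\]
The normalized and studentized errors are
\[
Z_T=\frac{\mu_T}{s_T}(\tilde g_T-g),\qquad
\hat Z_T=\frac{\sum_t\tilde d_t}{\hat s_T}(\tilde g_T-g).
\]

\begin{theorem}[Rate of asymptotic normality]\label{thm:main}
Suppose that Assumptions~\ref{ass:model} and \ref{ass:reg} hold and that
$n=T-p\ge2/\kappa$. For $Z=Z_T$ and for $Z=\hat Z_T$,
\[
\sup_x|\P(Z\le x)-\Phi(x)|\le C\big(n^{-\gamma}\log^4n+\beta\sqrt n\big),
\]
where $C$ depends only on $a,A,L,\kappa$.
\end{theorem}

If $\beta=o(T^{-1/2})$, $s_T^2/T\to\sigma_c^2$ and $\mu_T/T\to\mu$, we recover
the limit $N(0,\sigma_c^2/\mu^2)$ for $\sqrt T(\tilde g_T-g)$ stated in
\citep[Theorem 2]{KI}. No smoothness of $g$ is needed. For $\beta\le1/n$, the
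interval $\tilde g_T\pm x\hat s_T/\sum_t\tilde d_t$ covers $g$ with probability
$2\Phi(x)-1+O(n^{-\gamma}\log^4n)$.

\subsection{Optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $a,A>0$ and $d,k,\delta,p$, and take $\omega_t=1$. There are $L$ and $c>0$
with the following property. For every large $n$ there are an evolving GSC and a
feature $F$ that satisfy Assumptions~\ref{ass:model} and \ref{ass:reg} with
$\kappa=1$, such that for every $\beta\ge0$
\[
\min\big\{\P(Z_T\le0),\ \P(\hat Z_T\le0)\big\}\ge\tfrac12+c\,n^{-\gamma}.
\]
The snapshots form a time-inhomogeneous Markov chain. If $d\ge2$, the weights
$|\mG_t(d)|^{-1}$ give the same statistics.
\end{theorem}

\section{Conclusion}
Under the prediction model and polynomial mixing of the counts, the worst-case
error of the normal approximation is $T^{-\gamma(a)+o(1)}$, with or without
studentization. The exact logarithmic factor remains open. So does the optimal
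exponent when Assumption~\ref{ass:reg}(iii) is imposed only for $\ell=n$.

\appendix

\section{Proof for the Gaussian Approximation}\label{app:upper}

We use two standard inequalities. If real variables $Y,Y'$ are determined by
$(\xi_t)_{t\le j}$ and $(\xi_t)_{t\ge j+r}$ respectively, then \citep{Ibr}
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\le4\alpha(r)\|Y\|_\infty\|Y'\|_\infty .
\end{equation}
By the Azuma--Hoeffding inequality, a sum of $\ell$ martingale differences
bounded by $b$ exceeds $x$ in absolute value with probability at most
$2\exp(-x^2/(2\ell b^2))$.

The function $H$ in the next theorem will account for the random denominators of
$Z_T$ and $\hat Z_T$.

\begin{theorem}\label{thm:general}
Let $a,A,B>0$, $\kappa\in(0,1]$ and $n\ge2/\kappa$. Let $(X_t,U_t)_{t=1}^n$ be
pairs of variables with values in $[-1,1]$, with natural filtration $(\mF_t)$
and with $\alpha(r)\le Ar^{-a}$. Suppose that $\E[X_t\mid\mF_{t-1}]=0$, that
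$\E U_t=0$, and that $v_t=\E X_t^2$ satisfies
\[
\sum_{t>j}v_t\ge\kappa(n-j)-1\qquad(0\le j<n).
\]
Let $H\in C^2(\mathbb R)$ satisfy $H(0)=0$ and $|H'|,|H''|\le B\sqrt{n\log n}$.
Put $s^2=\sum_tv_t$. Then
\[
\Delta:=\sup_z\Big|\P\Big(\sum_tX_t+H\Big(\frac1n\sum_tU_t\Big)\le z\Big)
-\Phi(z/s)\Big|\le Cn^{-\gamma}\log^4n,
\]
where $C$ depends only on $a,A,B,\kappa$.
\end{theorem}

In this appendix, constants depend only on $a,A,B,\kappa$, and we may assume that
$n$ is large. The $\sigma$-field $\mF_j$ is trivial for $j\le0$.

\subsection{Scales and localization}
Put $\Lambda=\log n$ and $w=n^{1/(2(4a^2+2a+1))}$. Let $R$ and $m_0$ be the
powers of two with
\[
w^{4a+2}\le R<2w^{4a+2},\qquad w^2\Lambda^8\le m_0<2w^2\Lambda^8 .
\]
Then $m_0\le n$ and
\begin{equation}\label{eq:scales}
w/\sqrt n=n^{-\gamma},\qquad R^{-a}\le n^{-\gamma},\qquad w^{-2a}\sqrt R\le2w .
\end{equation}
We measure errors in units of
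\[
\eta=\Lambda n^{-\gamma}+(\Lambda^{-7/2}+w^{-2a})\Delta .
\]

Let $\bar U_t=n^{-1}\sum_{i\le t}U_i$ and $S_t=\sum_{i\le t}X_i+H(\bar U_t)$, so
that $S_0=0$. For $j<t$ we have
$|H(\bar U_t)-H(\bar U_j)|\le B\sqrt{(t-j)\Lambda}$. By Azuma--Hoeffding and a
union bound, the event
\[
\mE=\big\{|S_t-S_j|\le C_0\sqrt{(t-j)\Lambda}\ \text{ for all }0\le j<t\le n\big\},
\qquad C_0=4+B,
\]
satisfies $\P(\mE^c)\le n^{-4}$.

Fix $z\in\mathbb R$; all estimates below are uniform in $z$. Since
$s^2\ge\kappa n/2$, the definition of $\Delta$ gives
\begin{equation}\label{eq:conc}
\P(|S_n-z|\le x)\le Cx/\sqrt n+2\Delta\qquad(x>0).
\end{equation}
For $m\in\{m_0,2m_0,4m_0,\dots\}$ with $m\le2n$, define subsets of
$\{1,\dots,n\}$ by
\[
I_m=\{t:m\le m_0+n-t<2m\},\qquad I_m^+=\{t:m\le m_0+n-t<4m\}.
\]
The intervals $I_m$ partition $\{1,\dots,n\}$. There are $O(\Lambda)$ of them,
and $|I_m|\le m$. For $t\in I_m^+$ put
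\[
e_t=\exp\Big(-\frac{(S_{t-1}-z)^2}{32m}\Big),\qquad
\mN_m=\big\{|S_n-z|\le(2C_0+12)\sqrt{m\Lambda}\big\}.
\]
Since $n-(t-1)\le4m$, on $\mE\setminus\mN_m$ we have
$|S_{t-1}-z|\ge12\sqrt{m\Lambda}$. Hence
\begin{equation}\label{eq:loc}
e_t\le\one_{\mN_m}+\one_{\mE^c}+n^{-4}.
\end{equation}

\subsection{Estimates for block sums}
Let $(\zeta_t)$ be either $(U_t)$ or $(X_t^2-v_t)$. In both cases $\zeta_t$ is a
centered function of $(X_t,U_t)$ with $|\zeta_t|\le1$. For an interval $J$ put
$V_J=\sum_{t\in J}\zeta_t$. The first lemma uses mixing at lag $w^2$.

\begin{lemma}\label{lem:excess}
If $|J|\le\ell$, then
$\E\big(|V_J|-16w\sqrt{\ell\Lambda}\big)_+\le C\ell w^{-2a}$.
\end{lemma}

\begin{proof}
Let $q=\lceil w^2\rceil\le2w^2$. If $\ell\le q$, then $|V_J|\le\sqrt{q\ell}$ and
the left side is zero.

Otherwise write $\zeta_t=\zeta_t'+\zeta_t''$ with
$\zeta_t''=\E[\zeta_t\mid\mF_{t-q}]$. Applying \eqref{eq:cov} to $\zeta_t$ and
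the sign of $\zeta_t''$ gives $\E|\zeta_t''|\le4\alpha(q)$. Along each residue
class modulo $q$, the $\zeta_t'$ are martingale differences bounded by $2$, and
$J$ contains at most $2\ell/q$ of them. By Azuma--Hoeffding, outside an event of
probability $n^{-4}$, all $q$ class sums are at most $8\sqrt{2\ell\Lambda/q}$ in
absolute value. In that case $|\sum_{t\in J}\zeta_t'|\le16w\sqrt{\ell\Lambda}$.
The expectation is therefore at most $4\ell\alpha(q)+2\ell n^{-4}$, which is at
most $C\ell w^{-2a}$.
\end{proof}

The excess in Lemma~\ref{lem:excess} depends only on the variables in $J$. We can
therefore use mixing a second time, at lag $R$, to decouple it from the position
of the sum.

\begin{lemma}[Two-scale estimate]\label{lem:local}
If $J\subset I_m$ and $|J|\le\ell\le\min(m,R)$, then
\[
\E\big[|V_J|\one_{\mN_m}\big]\le C\sqrt{\ell m}\;\eta .
\]
\end{lemma}

\begin{proof}
Put $\Xi=(|V_J|-16w\sqrt{\ell\Lambda})_+\le\ell$. Let $\bar m=\max(m,R)$ and
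$j=\max(n-3\bar m,0)$. For a suitable constant $C_1$,
\[
\mE\cap\mN_m\subset\mN':=\{|S_j-z|\le C_1\sqrt{\bar m\Lambda}\}.
\]
On $\mE\cap\mN'$ we have $|S_n-z|\le C\sqrt{\bar m\Lambda}$. So \eqref{eq:conc}
gives $\P(\mN')\le C\sqrt{\bar m\Lambda/n}+2\Delta$.

The event $\mN'$ belongs to $\mF_j$. Either $j=0$, or $J\subset(n-2m,n]$ lies at
distance at least $R$ from $j$. By \eqref{eq:cov} and Lemma~\ref{lem:excess},
\begin{align*}
\E[\Xi\one_{\mN_m}]
&\le\E[\Xi]\,\P(\mN')+4\ell\alpha(R)+\ell n^{-4}\\
&\le C\ell\Big\{w^{-2a}\big(\sqrt{\bar m\Lambda/n}+\Delta\big)+n^{-\gamma}\Big\}.
\end{align*}
Also, by \eqref{eq:conc},
\[
16w\sqrt{\ell\Lambda}\;\P(\mN_m)\le
Cw\sqrt{\ell\Lambda}\big(\sqrt{m\Lambda/n}+\Delta\big).
\]
Add these bounds and divide by $\sqrt{\ell m}$. Since $\ell\le m$ and
$\ell\bar m\le mR$, the result is at most a constant times
\[
\frac{w\Lambda}{\sqrt n}+w\sqrt{\frac\Lambda m}\,\Delta
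+w^{-2a}\sqrt{\frac{R\Lambda}n}+w^{-2a}\Delta+n^{-\gamma}.
\]
By \eqref{eq:scales} and $m\ge w^2\Lambda^8$, this is $O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $G_t$, $t\in I_m^+$, be $\mF_{t-1}$-measurable. Suppose that
$|G_t|\le e_t/m$ and that, on $\mE$,
\[
|G_t-G_j|\le\sqrt{\Lambda|t-j|}\;m^{-3/2}\qquad(j,t\in I_m^+).
\]
Then $\big|\sum_{t\in I_m}\E[G_t\zeta_t]\big|\le C\Lambda^{3/2}\eta$.
\end{lemma}

\begin{proof}
Let $\ell_*=\min(m,R)$. For $\ell=1,2,4,\dots,\ell_*$, cut $I_m$ from the left
into blocks of length $\ell$, the last one possibly shorter. These partitions are
nested, and the one at level $\ell$ has at most $m/\ell$ blocks. Let $t(\ell)$ be
the first point of the level-$\ell$ block containing $t$. Then
\[
G_t=G_{t(\ell_*)}+\sum_{\ell<\ell_*}\big(G_{t(\ell)}-G_{t(2\ell)}\big).
\]
The difference at level $\ell$ is constant on each level-$\ell$ block. By the
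hypotheses and \eqref{eq:loc}, its absolute value is at most
\begin{equation}\label{eq:diff}
\sqrt{\Lambda\ell}\;m^{-3/2}\one_{\mN_m}+\frac2m\big(\one_{\mE^c}+n^{-4}\big).
\end{equation}
By Lemma~\ref{lem:local}, level $\ell$ contributes at most
\[
\frac m\ell\cdot\sqrt{\Lambda\ell}\;m^{-3/2}\cdot C\sqrt{\ell m}\,\eta+4n^{-4}
\le C\sqrt\Lambda\,\eta .
\]
There are $O(\Lambda)$ levels, so it remains to treat $G_{t(\ell_*)}$.

If $m\le R$, there is one top block. By \eqref{eq:loc} and
Lemma~\ref{lem:local} with $\ell=m$, it contributes $O(\eta)$.

If $m>R$, consider a top block $J$ with first point $j$, and put
$j'=\max(j-R,1)\in I_m^+$. The difference $G_j-G_{j'}$ obeys \eqref{eq:diff} with
$\ell=R$. Replacing $G_j$ by $G_{j'}$ in all top blocks therefore costs
$O(\sqrt\Lambda\,\eta)$. If $j'=1$, then $G_{j'}$ is deterministic and
$\E[G_{j'}V_J]=0$. Otherwise \eqref{eq:cov} gives
$|\E[G_{j'}V_J]|\le4\alpha(R)R/m$. The sum over at most $m/R$ blocks is bounded
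by $4\alpha(R)\le C\eta$.
\end{proof}

\subsection{The Lindeberg argument}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put
\[
f(x,\rho)=\Phi\big((z-x)/\sqrt\rho\big),\qquad
\rho_t=m_0+\sum_{i>t}v_i,\qquad f_t=f(\cdot,\rho_t).
\]
For $t\in I_m^+$ we have $\kappa m/2\le\rho_t\le\rho_{t-1}\le4m$. For $\rho$ in
this range,
\begin{equation}\label{eq:deriv}
\partial_\rho f=\tfrac12\partial_x^2f,\qquad
|\partial_x^if(x,\rho)|\le Cm^{-i/2}e^{-(x-z)^2/(16m)}\quad(1\le i\le4).
\end{equation}

Let $y_t=H'(\bar U_{t-1})/n$. It is $\mF_{t-1}$-measurable, and
\begin{equation}\label{eq:y}
|y_t|\le B\sqrt{\Lambda/n},\qquad |y_t-y_j|\le B\sqrt\Lambda\,n^{-3/2}|t-j| .
\end{equation}
Moreover,
\[
S_t-S_{t-1}=X_t+y_tU_t+O(\sqrt\Lambda\,n^{-3/2}).
\]
This increment is bounded, and its square is $X_t^2+O(\sqrt{\Lambda/n})$. Expand
$f$ to second order in $x$ and to first order in $\rho$. For $t\in I_m$,
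\eqref{eq:deriv} gives
\begin{equation}\label{eq:taylor}
f_t(S_t)-f_{t-1}(S_{t-1})
=f_t'(S_{t-1})(X_t+y_tU_t)+\tfrac12f_t''(S_{t-1})(X_t^2-v_t)+r_t,
\end{equation}
where $|r_t|\le Cm^{-1}\sqrt{\Lambda/n}+Cm^{-3/2}e_t$. We take expectations and
sum over $t\in I_m$.

The term $f_t'(S_{t-1})X_t$ has mean zero. By \eqref{eq:loc} and \eqref{eq:conc},
\[
\sum_{t\in I_m}\E|r_t|\le C\sqrt{\Lambda/n}+C\Delta/\sqrt m\le C\eta .
\]
For the other two terms we use Lemma~\ref{lem:chain}. On $\mE$, for
$j,t\in I_m^+$ and $i=1,2$, \eqref{eq:deriv} yields
\begin{align*}
|f_t^{(i)}(S_{t-1})-f_j^{(i)}(S_{j-1})|
&\le Cm^{-(i+1)/2}\sqrt{\Lambda|t-j|}+Cm^{-(i+2)/2}|t-j|\\
&\le Cm^{-(i+1)/2}\sqrt{\Lambda|t-j|},
\end{align*}
because $|t-j|\le4m$. Together with \eqref{eq:y} and $m\le2n$, this shows that
for a large constant $C_2$ the lemma applies to
\[
G_t=\frac{f_t''(S_{t-1})}{C_2},\quad\zeta_t=X_t^2-v_t,
\qquad\text{and to}\qquad
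G_t=\frac{f_t'(S_{t-1})\,y_t}{C_2\sqrt\Lambda},\quad\zeta_t=U_t .
\]
Each $I_m$ thus contributes $O(\Lambda^2\eta)$. Summing \eqref{eq:taylor} over
all $m$, we obtain
\begin{equation}\label{eq:smooth}
|\E f_n(S_n)-f_0(0)|\le C\Lambda^3\eta .
\end{equation}

It remains to remove the smoothing. Let $\Psi(x)=\P(S_n\le x)-\Phi(x/s)$ and let
$\xi\sim N(0,m_0)$. The left side of \eqref{eq:smooth} equals $|\E\Psi(z-\xi)|$.
The event $|\xi|\le2\sqrt{m_0}$ has probability at least $3/4$. On it,
monotonicity of distribution functions gives
\[
\Psi(x+2\sqrt{m_0}-\xi)\ge\Psi(x)-C\sqrt{m_0/n}.
\]
Off it, the left side is at least $-\Delta$. Hence, whenever $\Psi(x)\ge0$,
\[
\tfrac34\Psi(x)-\tfrac14\Delta\le\sup_z|\E\Psi(z-\xi)|+C\sqrt{m_0/n}.
\]
Shifting in the other direction gives the same bound for $-\Psi(x)$ when
$\Psi(x)<0$. Taking the supremum over $x$, we get
\[
\Delta\le C\Lambda^3\eta+C\sqrt{m_0/n}
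\le C\Lambda^4n^{-\gamma}+C\big(\Lambda^{-1/2}+\Lambda^3w^{-2a}\big)\Delta .
\]
For large $n$ the coefficient of $\Delta$ on the right is at most $1/2$, and the
theorem follows.
\end{proof}

\section{Proof for the Martingale Lower Bound}\label{app:lower}

The example is a random walk that may pause for its last $w^2$ steps. A pause is
likely when the walk is in a window of width about $w$ just left of the origin.
Elsewhere it has probability of order $w^{-2a}$. We adjust this background
probability over a much wider window, so that the total effect cancels when seen
across a long gap.

\begin{proof}[Proof of Proposition~\ref{prop:mart}(ii)]
\emph{Construction.} Put
\[
w=\big\lfloor n^{1/(2(4a^2+2a+1))}\big\rfloor,\qquad W=\lceil w^{2a+1}\rceil,
\qquad N=n-w^2,\qquad\nu=\lceil2a\rceil .
\]
Then $w/\sqrt n\asymp W^{-2a}\asymp n^{-\gamma}$. Constants $C,c$ in this proof
depend only on $a$.

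Let $\delta_i$ be the unit mass at $i\in\mathbb Z$. Let $u$ be the uniform
distribution on $\{0,\dots,W-1\}$, and let $b_r$ be the
$\mathrm{Bin}(r,1/2)$ distribution. Put
$I=\{\lfloor N/2\rfloor-w+1,\dots,\lfloor N/2\rfloor\}$. For
$\lambda\in(0,1/2]$, to be fixed later, define
\[
\psi=\lambda\one_I*(\delta_0-u)^{*\nu},\qquad
\pi_0=\lambda2^\nu w/W,\qquad\pi=\pi_0+\psi .
\]
For $i\ge1$ we have $\|\one_I*u^{*i}\|_\infty\le w/W$. Expanding the convolution
power therefore gives $|\psi-\lambda\one_I|\le\pi_0$, so
\begin{equation}\label{eq:pi}
0\le\pi-\lambda\one_I\le2\pi_0\le C\lambda w^{-2a}.
\end{equation}
In particular, $0\le\pi\le1$ for large $n$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, and let $N_+$
be the number of plus signs among the first $N$. Given all the signs, let
$\theta$ be Bernoulli with parameter $\pi(N_+)$. Define
\[
X_t=\varepsilon_t\quad(t\le N),\qquad X_t=(1-\theta)\varepsilon_t\quad(t>N).
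\]
The last $w^2$ signs are independent of
$(\varepsilon_1,\dots,\varepsilon_N,\theta)$, so the $X_t$ are martingale
differences. By \eqref{eq:pi},
\[
\P(\theta=1)\le C\lambda(w/\sqrt n+w^{-2a})\le C\lambda w^{-2a}.
\]
Thus $\E X_t^2\ge1/2$ for large $n$.

\emph{Cancellation.} We claim that
\begin{equation}\label{eq:cancel}
\|\psi*b_r\|_1\le C\lambda w\,(W^2/r)^a\qquad(r\ge1).
\end{equation}
Write $\delta_0-u=(\delta_0-\delta_1)*\chi$, where $\chi(i)=1-(i+1)/W$ for
$0\le i<W$ and $\chi(i)=0$ otherwise. Then $\|\chi\|_1\le W$. By unimodality,
\[
\|(\delta_0-\delta_1)*b_j\|_1=2\max b_j\le C(j+1)^{-1/2}.
\]
Splitting off $\nu$ factors $b_{\lfloor r/\nu\rfloor}$ from $b_r$ gives
$\|\psi*b_r\|_1\le C\lambda w(W^2/r)^{\nu/2}$. Also
$\|\psi*b_r\|_1\le\|\psi\|_1\le2^\nu\lambda w$. Since $\nu/2\ge a$, the smaller
of these two bounds gives \eqref{eq:cancel}.

\emph{Mixing.} Suppose that the joint law of a past and a future is within
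$\epsilon$ in total variation of a law under which they are independent. Then
their mixing coefficient is at most $3\epsilon$.

For $r\le4w^2$, compare $(X_t)$ with $(\varepsilon_t)$. This gives
$\alpha(r)\le3\P(\theta=1)\le C\lambda r^{-a}$.

Now let $r>4w^2$ and $j+r\le n$, so that $j<N$. The gap between $j$ and $j+r$
contains a set $\Gamma\subset\{1,\dots,N\}$ of $r'=\lfloor r/4\rfloor\le N/2$
indices. Compare our law with the law under which $\theta$ is
Bernoulli$(\pi_0)$ and independent of the signs. Under that law,
$(X_t)_{t\le j}$ and $(X_t)_{t\ge j+r}$ are independent. Both are functions of
$\theta$ and $(\varepsilon_t)_{t\notin\Gamma}$. The total variation distance
between the two laws of these variables is
\[
\E\big|\E[\psi(N_+)\mid(\varepsilon_t)_{t\notin\Gamma}]\big|
\le(\max b_{N-r'})\,\|\psi*b_{r'}\|_1
\le C\lambda\frac{w}{\sqrt n}W^{2a}r^{-a}\le C\lambda r^{-a}.
\]
Here we used the symmetry of $b_{r'}$ and \eqref{eq:cancel}. Hence
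$\alpha(r)\le C\lambda r^{-a}$ for all $r$. We fix $\lambda$ so that
$C\lambda\le A$.

\emph{Distance from the normal law.} Let
$\Sigma=\sum_{t\le N}\varepsilon_t=2N_+-N$ and $\Sigma'=\sum_{t>N}\varepsilon_t$.
Put $\phi(x)=\one\{x\le0\}-\P(x+\Sigma'\le0)$. Then
\[
\P\Big(\sum_tX_t\le0\Big)=\P(\Sigma+\Sigma'\le0)+\E[\pi(N_+)\phi(\Sigma)].
\]
The first term is at least $1/2$ by symmetry.

If $N_+\in I$, then $-2w\le\Sigma\le0$, so $\phi(\Sigma)\ge\P(\Sigma'>2w)\ge c$.
The last step holds because $\Sigma'$ has $w^2$ terms and $w\to\infty$. Moreover,
$\P(N_+\in I)\ge cw/\sqrt n$, because $w=o(\sqrt n)$.

Finally, $|\phi(x)|\le\P(|\Sigma'|\ge|x|)$. Hence
$\sum_{x\in\mathbb Z}|\phi(x)|\le1+2\E|\Sigma'|\le3w$, and so
$\E|\phi(\Sigma)|\le Cw/\sqrt n$. By \eqref{eq:pi},
\[
\E[\pi(N_+)\phi(\Sigma)]\ge\lambda\,(c-Cw^{-2a})\,\frac w{\sqrt n}.
\]
For large $n$ this is at least a positive constant times $\lambda n^{-\gamma}$.
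\end{proof}

\section{Deferred Proofs for the Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $n$ is large and that $\beta\le n^{-1/2}$, since otherwise the
bound is trivial. Dividing the weights by $L$ leaves $Z_T$ and $\hat Z_T$
unchanged, and Assumption~\ref{ass:reg}(iii) then holds with $\kappa/L^2$. So we
may take $L=1$. Then
\[
|X_t|\le\hat d_t\le1,\qquad
|\tilde d_t-\hat d_t|\le\beta,\qquad|\tilde h_t-\hat h_t|\le\beta .
\]
Write $s=s_T$, $\mu=\mu_T$ and $\Lambda=\log n$. We have
$\kappa n/2\le s^2\le\mu\le n$. Put
\[
M=\sum_tX_t,\qquad V=\sum_tX_t^2,\qquad D=\sum_t\hat d_t .
\]
Since $\gamma<\min(a,1)$, \eqref{eq:cov} bounds the variances of $V$ and $D$ by
$Cn^{2-\gamma}$. By the Chebyshev and Azuma--Hoeffding inequalities, the event
\[
\Omega_0=\{V\ge s^2/2,\ D\ge\mu/2,\ |M|\le2\sqrt{n\Lambda}\}
\]
satisfies $\P(\Omega_0^c)\le Cn^{-\gamma}$.

On $\Omega_0$ we have
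\[
(\tilde g_T-g)\sum_t\tilde d_t=M+O(\beta n),\qquad\sum_t\tilde d_t=D+O(\beta n).
\]
Thus $\tilde g_T-g=O(\sqrt{\Lambda/n})$, and
$\tilde h_t-\tilde g_T\tilde d_t=X_t+O(\sqrt{\Lambda/n})$ for every $t$. The
triangle inequality in $\ell^2$ gives $\hat s_T=\sqrt V+O(\sqrt\Lambda)$.

Fix $|x|\le2\sqrt\Lambda$. On $\Omega_0$ it follows that
\begin{align*}
Z_T\le x&\iff M-xs(D-\mu)/\mu\le xs+\epsilon_1,\\
\hat Z_T\le x&\iff M-x(\sqrt V-s)\le xs+\epsilon_2,
\end{align*}
where the random errors satisfy $|\epsilon_1|,|\epsilon_2|\le C_3(\beta
n+\Lambda)$ for a constant $C_3$.

For the first line, take
\[
U_t=\hat d_t-\E\hat d_t,\qquad H(y)=-xsny/\mu .
\]
For the second, fix $\chi\in C^2(\mathbb R)$ with bounded first and second
derivatives and with $\chi(y)=\sqrt{1+y}$ for $y\ge-1/2$. Take
\[
U_t=X_t^2-\E X_t^2,\qquad H(y)=-xs\big(\chi(ny/s^2)-1\big).
\]
In each case, the left side of the inequality equals $M+H(n^{-1}\sum_tU_t)$ on
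$\Omega_0$, and $|H'|,|H''|\le C\sqrt{n\Lambda}$. The pair $(X_t,U_t)$ is a
function of $(\hat h_t,\hat d_t)$, so it inherits the mixing bound. Earlier pairs
are determined by $\mG_0,\dots,\mG_t$, so Assumption~\ref{ass:model} gives the
martingale condition.

Apply Theorem~\ref{thm:general} at $z=xs\pm C_3(\beta n+\Lambda)$. For
$Z\in\{Z_T,\hat Z_T\}$ this yields
\[
|\P(Z\le x)-\Phi(x)|\le C\big(n^{-\gamma}\Lambda^4+\beta\sqrt n+\Lambda/\sqrt n\big).
\]
The last term is dominated by the first. The range $|x|>2\sqrt\Lambda$ follows
from monotonicity and $\Phi(-2\sqrt\Lambda)\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X_1^*,\dots,X_n^*$ be the sequence constructed in
Appendix~\ref{app:lower}. Put
\[
b=\lfloor\delta\rfloor+1,\qquad b'=(d+2)(b+1)+b,\qquad t_j=p+j-1 .
\]
Start from $n$ disjoint \emph{cells}. Each cell consists of all proper faces of a
$(d+1)$-simplex on $d+2$ \emph{core} vertices. If $X_j^*=0$, cell $j$ never
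changes. Otherwise it changes twice:
\begin{itemize}
\item At time $t_j$ it is \emph{opened}, by attaching $b$ pendant edges to each
core vertex.
\item At time $t_j+1$ it is \emph{closed}, by attaching $b'$ further pendant
edges to each core vertex. The $(d+1)$-simplex on its core is added at this time
if and only if $X_j^*=1$.
\end{itemize}
This defines an evolving GSC. The current snapshot determines all earlier ones,
so the snapshots form a Markov chain.

In an open cell, the $d+2$ candidates made of a core face and the opposite core
vertex have a common feature, which we call $F$. Their score is at least $2$.
Every other candidate in that cell involves a pendant vertex and has score at
most $1$.

The ball of a core face in an open cell has between $d+2+(d+1)b$ and
$(d+2)(b+1)$ vertices. A ball in an unopened cell has $d+2$ vertices, and the
ball of any $d$-simplex in a closed cell has more than $b'$. So only candidates
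in the open cell can have a feature within distance $\delta$ of $F$. This gives
Assumption~\ref{ass:reg}(i), with $L$ depending on $d$ and $\delta$.

Candidates whose feature differs from $F$ have response $0$. If cell $j$ is open,
then $X_j^*$ is a fair sign given $\mG_0,\dots,\mG_{t_j}$. Hence
Assumption~\ref{ass:model} holds with $g(F)=1/2$ and $g=0$ elsewhere. Moreover,
\[
\hat d_{t_j}=(d+2)|X_j^*|,\qquad
\hat h_{t_j}-\tfrac12\hat d_{t_j}=\tfrac{d+2}2X_j^* .
\]
Parts (ii) and (iii) of Assumption~\ref{ass:reg}, with $\kappa=1$, now follow
from Proposition~\ref{prop:mart}(ii).

Only exact matches have response $1$. Therefore
\[
\sum_t\tilde h_t=(1+\beta)\sum_t\hat h_t,\qquad
\sum_t\tilde d_t\ge(1+\beta)\sum_t\hat d_t>0 .
\]
So $\sum_jX_j^*\le0$ implies $\tilde g_T\le1/2$, and hence $Z_T\le0$ and
$\hat Z_T\le0$. Proposition~\ref{prop:mart}(ii) gives the stated lower bound.

Finally, if $d\ge2$, then $|\mG_t(d)|=(d+2)n$ for all $t$. The weights
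$|\mG_t(d)|^{-1}$ are then constant, and they cancel from both statistics.
\end{proof}

\end{document}
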